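# Sublinear Time Density Level Set Estimation via Quantum DBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Esfandiari, Mirrokni and Zhong (AAAI 2021) showed that a variant of DBSCAN estimates the clusters of a $\beta$-regular density level set in $\mathbb R^D$ with near-optimal Hausdorff error $\tilde O(n^{-1/(2\beta+D)})$ in $\tilde O(n)$ time. A classical algorithm cannot be polynomially faster, because it has to read $\tilde\Omega(n)$ samples. We show that a quantum algorithm can. For fixed $D$ and separated clusters, in the quantum RAM model with coherent access to the same $n$ samples, we obtain the same error in time $\tilde O(n^{(\beta+D)/(2\beta+D)})$.

The running time adapts to the density. It is bounded by an explicit functional $H_f$, and falls to $\tilde O(\sqrt n)$ when the level set is finite. For $D\ge2$ we prove that the worst-case exponent is optimal. We also prove a local lower bound: near every density $f$ in the class, $\Omega(H_f)$ quantum queries are necessary, up to constant factors in the target error and in the constants defining the class.

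## Introduction

Density-based clustering takes the clusters of a density $f$ on $\mathbb R^D$ to be the connected components of a level set $L_f(\lambda)=\{x: f(x)\ge\lambda\}$. DBSCAN (Ester et al. 1996) estimates them from a sample by finding the dense regions and linking those that are close. Suppose that $f$ falls below $\lambda$ like the $\beta$-th power of the distance to $L_f(\lambda)$. Then DBSCAN has Hausdorff error $\tilde O(n^{-1/(2\beta+D)})$ (Jiang 2017), which is optimal up to logarithms (Tsybakov 1997; Singh, Scott, and Nowak 2009).

The time needed for this accuracy has dropped from $O(n^2)$ to $\tilde O(n^{2-2\beta/(2\beta+D)})$ (Jang and Jiang 2019), and then to $\tilde O(n)$ (Esfandiari, Mirrokni, and Zhong 2021). Classically, only logarithmic factors are left to gain. We determine how much further the exponent drops when the sample can be queried in superposition.

### Our Results

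We assume throughout that $D$ is fixed, and that $f$ is continuous, supported in the unit cube and $\beta$-regular, with separated clusters (Assumptions 1–3). As in the work above, the algorithm is tuned using the regularity parameters.

Divide the cube into cells of side $r$, and let $\bar f(q)$ be the average of $f$ on the cell $q$. Define

$$
H_f(r)=r^{-D/2}\Bigg(\sum_{q}\frac1{\big(r^\beta+\min\{1,(\bar f(q)-\lambda)_+\}\big)^{2}}\Bigg)^{1/2},
$$

where the sum is over the cells within distance $2\sqrt D\,r$ of $L_f(\lambda)$.

**Upper bound (Theorems 8 and 12).** For every small dyadic $r$, down to the statistical limit of order $(\log n/n)^{1/(2\beta+D)}$, our quantum RAM algorithm runs in time $\tilde O(H_f(r))$ with high probability. It returns exactly one cluster for each component of $L_f(\lambda)$, with Hausdorff error $O(r)$. It does not need to know $H_f(r)$.

**Lower bound (Theorem 16).** Let $D\ge 2$. Suppose that a quantum algorithm has error below $r/16$ on the class of such densities, with two of the class constants relaxed by fixed factors. Then for every $f$ and all small $r$, it needs $\Omega(H_f(r))$ queries on a density whose cell averages are within $O(r^\beta)$ of those of $f$. A classical algorithm needs $\Omega(r^{-(2\beta+D)})$ queries there.

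At error $\tilde O(n^{-1/(2\beta+D)})$ these theorems give the following running times. For $D\ge2$, each exponent in the last column is optimal in the sense of Theorem 16.

| Density | Esfandiari et al. (classical) | This paper (quantum) |
|---|---|---|
| Worst case | $\tilde O(n)$ | $\tilde O\big(n^{(\beta+D)/(2\beta+D)}\big)$ |
| $C^1$, with $\nabla f\ne0$ on $\{f=\lambda\}$ (so $\beta=1$) | $\tilde O(n)$ | $\tilde O\big(n^{(2D+1)/(2D+4)}\big)$ |
| $\max f=\lambda$, level set covered by $\Theta(r^{-p})$ cells | $\tilde O(n)$ | $\tilde O\big(n^{1/2+p/(4\beta+2D)}\big)$ |
| Finite level set | $\tilde O(n)$ | $\tilde O(\sqrt n)$ |

Writing down $n$ labels takes linear time, so the clusters are returned as lists of cells. The label of any point can then be found classically in $O(\log n)$ time.

The algorithm refines a grid from coarse to fine and discards the cells that are far from the level set. At each scale it counts the points in all undecided cells at once, at increasing precision, and stops working on a cell as soon as the cell is clearly dense. A charging argument bounds the cost of every scale by $H_f(r)$. For the lower bound we thicken the level set and hide one small hole in it. The location of the hole is drawn with probability proportional to the corresponding term of $H_f(r)^2$.

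### Related Work

The closest work is that of Esfandiari, Mirrokni, and Zhong (2021). From it we take the problem, the use of grid counts to define the core, and the linking of the core by stars inside hash buckets. Shin, Shomorony, and Macgregor (2025) made that algorithm dynamic. Singh, Scott, and Nowak (2009) analyzed histogram estimators in Hausdorff distance, and we claim no new statistical rate. For mode estimation, Arias-Castro, Qiao, and Zheng (2021) refine a histogram recursively and show that classical sublinear time cannot give the minimax rate.

Quantum speedups are known for density peak clustering (Magano, Buffoni, and Omar 2022; Sousa and Magano 2026) and for $k$-clustering coresets (Xue et al. 2023). Those results concern other objectives. We know of no earlier quantum upper or lower bound for Hausdorff estimation of density level sets.

Our counting subroutine is multidimensional amplitude estimation (van Apeldoorn 2021), which builds on Jordan (2005). The dependence of its query cost on the total mass is due to Cornelissen, Hamoudi, and Jerbi (2022). We include a proof because we need the running time as well.

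Retiring easy cells early is the successive elimination idea from bandit problems (Even-Dar, Mannor, and Mansour 2006). Complexities of the form $(\sum_j \mathrm{gap}_j^{-2})^{1/2}$ appear in quantum best-arm identification (Wang et al. 2021). Our lower bound uses a coupling form of the weighted adversary method (Ambainis 2006). Belovs (2019) determined the quantum cost of distinguishing two fixed distributions from an i.i.d. array. We need to test one distribution against many.

## Preliminaries

Let $X=(x_1,\dots,x_n)$ be i.i.d. with density $f$, and write $L=L_f(\lambda)$. Let $d$ be Euclidean distance, $B(A,R)=\{x:d(x,A)\le R\}$, and $t_+=\max\{t,0\}$. The Hausdorff distance is

$$d_{Haus}(A,A')=\max\Big\{\sup_{x\in A}d(x,A'),\ \sup_{x\in A'}d(x,A)\Big\}.$$

A *scale* is a number $s=2^{-j}$ with $j\ge0$ an integer. Let $\mathcal Q_s$ be the partition of $[0,1)^D$ into half-open cubes of side $s$, called *cells*. For $q\in\mathcal Q_s$, let $z_q$ be its center, and put

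$$\bar f(q)=s^{-D}\int_q f,\qquad \hat f(q)=\frac{|X\cap q|}{ns^D}.$$

Hidden constants may depend on $D$, $\lambda$ and the constants in Assumptions 1–3. They never depend on $n$, the scales, or the failure probability $\delta\in(0,1/2)$. The notation $\tilde O$ also hides powers of $\log(n/\delta)$.

**Model of computation.** A *query* applies the map $|i\rangle|w\rangle\mapsto|i\rangle|w\oplus x_i\rangle$. Each coordinate of $x_i$ is truncated to $O(\log n)$ bits, enough to identify its cell at the finest scale used. The running time counts:

- queries;
- classical word operations;
- one- and two-qubit gates;
- quantum RAM reads $|j,b,z\rangle\mapsto|j,b\oplus z_j,z\rangle$ on the algorithm's own qubits.

Our lower bounds count only queries, and they hold for every finite precision.

**Theorem 1** (Brassard, Høyer, Mosca, and Tapp 2002, Theorems 11 and 12).

1. *Let $M>2$. Apply the inverse Fourier transform to $M^{-1/2}\sum_{v=0}^{M-1}e^{2\pi \mathrm i v\phi}|v\rangle$ and measure, obtaining $y$. With probability at least $8/\pi^2$, the number $y/M$ is within $1/M$ of $\phi$ modulo $1$.*
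2. *Let a unitary circuit raise a flag with probability $w$, and let $k\ge2$ and $t\ge1$ be integers. Amplitude estimation uses the circuit and its inverse $O(t)$ times. With probability at least $1-\frac1{2(k-1)}$, its output $\tilde w$ satisfies*
$$|\tilde w-w|\le 2\pi k\sqrt{w(1-w)}/t+\pi^2k^2/t^2.$$

The other operations in amplitude estimation are $O(t)$ reflections on the circuit's work qubits, two Fourier transforms of order $t$, and one final measurement.

## Sublinear Time DBSCAN

### Counting Many Cells at Once

**Lemma 2.** *Fix $X$. Let $q_1,\dots,q_m$ be distinct cells of one scale, and let $p_j=|X\cap q_j|/n$. Given $\mu\le1$, $\Delta\ge1/n$ and $\delta'\in(0,1/2)$, there is a quantum procedure with running time*

$$\big(m+\sqrt\mu/\Delta+1/\sqrt\Delta\big)\cdot\mathrm{polylog}(nm/\delta')$$

*and the following guarantee. If $\sum_jp_j\le\mu$, then with probability at least $1-\delta'$ its outputs satisfy $|\tilde p_j-p_j|\le\Delta$ for all $j$.*

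*Proof.* Let $M$ be the least power of two with $M\ge\max\{8,2/\Delta\}$. For $v\in\{0,\dots,M-1\}^m$, put $w(v)=\sum_jp_jv_j/M$. Then $w(v)\le\mu$.

Consider the following circuit, which reads registers holding $v$ without changing them.

1. Prepare the uniform superposition over $(i,u)\in[n]\times\{0,\dots,M-1\}$, and query $x_i$.
2. Look for $j$ with $x_i\in q_j$ by binary search in the sorted list of cells.
3. Raise a flag if $j$ exists and $u<v_j$.

The circuit uses polylogarithmic time and work space, and it raises the flag with probability $w(v)$.

Let $E$ be amplitude estimation for this circuit without the final measurement. Take $k=1001$ and a sufficiently large power of two $t=O(M\sqrt\mu+\sqrt M)$. By Theorem 1, we have $|\tilde w-w(v)|\le1/(100M)$ except with probability $1/2000$.

Apply $E$, then the phase $e^{\mathrm i\pi M\tilde w}$ with its angle computed to within $1/100$, and then $E^{-1}$. When $\tilde w$ is accurate, the angle is within $1/20$ of $\pi Mw(v)$. So $|v\rangle|0\rangle$ is mapped to a state whose distance from $e^{\mathrm i\pi Mw(v)}|v\rangle|0\rangle$ is at most

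$$\sqrt{(1/20)^2+4/2000}<1/10 .$$

The operation is block diagonal in $v$, so the same bound holds for the uniform superposition over $v$. We therefore obtain a state within $1/10$ of

$$\bigotimes_{j=1}^m\Big(M^{-1/2}\sum_{v_j=0}^{M-1}e^{2\pi\mathrm i v_jp_j/2}|v_j\rangle\Big)\otimes|0\rangle .$$

Apply the inverse Fourier transform to each of the $m$ registers and measure, obtaining $y_1,\dots,y_m$. Estimate $p_j$ by twice the representative of $y_j/M$ modulo $1$ in $[-1/4,3/4)$. Since $p_j/2\in[0,1/2]$, Theorem 1 shows that, for each $j$, the error is at most $2/M\le\Delta$ with probability at least $8/\pi^2-1/10>2/3$.

One run takes time $m+t$, up to polylogarithmic factors. Repeat it $O(\log(m/\delta'))$ times and take the median for each $j$. Hoeffding's inequality and a union bound complete the proof. $\square$

### Finding and Linking Core Cells

Algorithm 1 selects the dense cells from a list of candidates. We call the selected cells *core cells*.

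**Algorithm 1: Core Cells**

1. **Inputs:** $A\subseteq\mathcal Q_s$, level $\lambda$, tolerance $\gamma$, and $\delta'$.
2. Set $U\leftarrow A$, $K\leftarrow\emptyset$ and $\theta\leftarrow\lambda-4\gamma$. Let $J\ge0$ be the least integer with $2^J\gamma\ge s^{-D}$.
3. For $\varepsilon=2^J\gamma,\,2^{J-1}\gamma,\dots,\gamma$, as long as $U\neq\emptyset$:
   - Apply Lemma 2 to $U$, with $\mu=\min\{1,|U|(\lambda+4\varepsilon)s^D\}$ and $\Delta=\varepsilon s^D$.
   - Move from $U$ to $K$ every cell whose estimate satisfies $\tilde p/s^D\ge\theta+\varepsilon$.
4. Return $K$.

Algorithm 2 runs this test from coarse to fine and then links the finest core cells.

**Algorithm 2: Sublinear Time DBSCAN**

1. **Inputs:** query access to $X$, level $\lambda$, scales $r\le s_0$, tolerances $\gamma_s$, an integer $\ell$, and $\delta'$.
2. Set $A_{s_0}\leftarrow\mathcal Q_{s_0}$.
3. For $s=s_0,s_0/2,\dots,r$:
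   - Let $K_s$ be the output of Algorithm 1 on $A_s$ with tolerance $\gamma_s$.
   - If $s>r$, let $A_{s/2}$ consist of the cells of $\mathcal Q_{s/2}$ contained in cells of $K_s$.
4. For $j=0,\dots,D$ and $q\in K_r$, compute the following vector, where the floor is taken in each coordinate:
$$h_j(q)=\left\lfloor\frac{z_q+j\ell r\,(1,\dots,1)}{(D+1)\ell r}\right\rfloor .$$
5. Build a graph $G$ on $K_r$. For each $j$, join every group of cells with the same value of $h_j$ by a star.
6. For each connected component of $G$, return the union of its cells as a cluster.

## Theoretical Analysis

### Assumptions and Parameters

**Assumption 1.** The density $f$ is continuous on $\mathbb R^D$ and vanishes outside $[0,1]^D$. The set $L$ is nonempty.

**Assumption 2 ($\beta$-regularity).** There are constants $\beta>0$, $0<C_1\le C_2$ and $0<\lambda_c<\lambda$ such that every $x\in L_f(\lambda-\lambda_c)\setminus L$ satisfies
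$$C_1\,d(x,L)^\beta\le\lambda-f(x)\le C_2\,d(x,L)^\beta .$$

**Assumption 3.** Distinct connected components of $L$ are at distance at least $\sigma>0$.

Assumptions 1 and 2 follow Esfandiari, Mirrokni, and Zhong (2021). We have scaled the compact support into the unit cube, and we do not require it to be convex. Their analysis of components also uses a gap between components, through their Corollary 9. We state the gap explicitly as Assumption 3. Nothing beyond continuity is assumed inside $L$.

We write $\mathcal F(C_2,\sigma)$ for the class of densities satisfying the three assumptions, with the other constants held fixed. Set

$$r_0=(\lambda_c/C_2)^{1/\beta},\qquad \gamma_s=C_2(\sqrt D\,s)^\beta,\qquad a=\sqrt D\,(5C_2/C_1)^{1/\beta},\qquad \ell=\lceil a+2\rceil .$$

Let $s_0$ be the largest scale with $\gamma_{s_0}\le\lambda_c/5$. Then $a\ge\sqrt D$ and $\sqrt D\,s_0<r_0$. Fix a constant $r^*\in(0,s_0]$ such that

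$$2\sqrt D\,r^*<r_0,\qquad \big(4a+\sqrt D(D+1)\ell\big)\,r^*<\sigma. \tag{1}$$

A scale $r$ is *admissible* if $r\le r^*$ and

$$n\,r^D\gamma_r^2\ge3\lambda\ln(8r^{-D}/\delta). \tag{2}$$

Once $n/\log(n/\delta)$ exceeds a constant, admissible scales exist. By (2), the smallest one, $r_n$, satisfies

$$\Omega\big(n^{-1/(2\beta+D)}\big)\le r_n\le O\big((\log(n/\delta)/n)^{1/(2\beta+D)}\big). \tag{3}$$

For the rest of this section, $r$ is admissible. Condition (2) gives $r^{-D}=O(n)$, and $\gamma_ss^D\ge1/n$ for all $s\ge r$. Hence Algorithm 2 calls Lemma 2 at most $\kappa=(1+\log_2(1/r))(2+\log_2n)$ times, always with $\Delta\ge1/n$. We take $\delta'=\delta/(2\kappa)$.

### Density Level Set Estimation

**Lemma 3.** *If $d(x,L)<r_0$, then $f(x)\ge\lambda-C_2d(x,L)^\beta>\lambda-\lambda_c$.*

*Proof.* Suppose that $f(x)<\lambda-\lambda_c$. The segment from $x$ to a nearest point of $L$ then contains a point $x'$ with $f(x')=\lambda-\lambda_c$ and $d(x',L)<r_0$. Assumption 2 gives $\lambda_c\le C_2d(x',L)^\beta<\lambda_c$, a contradiction. So either $x\in L$ or Assumption 2 applies to $x$, and the claim holds in both cases. $\square$

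**Lemma 4.** *With probability at least $1-\delta/2$, for all scales $s\in[r,s_0]$ and all $q\in\mathcal Q_s$,*
$$|\hat f(q)-\bar f(q)|\le\frac{\gamma_s}{\lambda}\max\{\bar f(q),\lambda\}.$$

*Proof.* The count $|X\cap q|$ is binomial with mean at most $V=ns^D\max\{\bar f(q),\lambda\}$. Also $\gamma_s/\lambda<1/5$. By Bernstein's inequality and (2), the count differs from its mean by more than $(\gamma_s/\lambda)V$ with probability at most
$$2\exp\big(-\gamma_s^2V/(3\lambda^2)\big)\le2\exp\big(-nr^D\gamma_r^2/(3\lambda)\big)\le\delta r^D/4 .$$
There are at most $2r^{-D}$ cells in total, so a union bound applies. $\square$

**Lemma 5.** *Fix $X$. With probability at least $1-\delta/2$, the following statements hold at every scale $s$ of Algorithm 2.*

1. *At the start of the round with parameter $\varepsilon$, every $q\in U$ has $\hat f(q)\le\theta+4\varepsilon$.*
2. *Every $q\in K_s$ has $\hat f(q)\ge\lambda-4\gamma_s$.*
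3. *Every $q\in A_s\setminus K_s$ has $\hat f(q)<\lambda-2\gamma_s$.*

*Proof.* Statement 1 holds in the first round, because $\hat f(q)\le s^{-D}\le\varepsilon$ and $\theta>0$. Whenever statement 1 holds, the cells of $U$ have total empirical mass at most $\mu$. Lemma 2 then gives $|\tilde p/s^D-\hat f(q)|\le\varepsilon$ for all $q\in U$, except with probability $\delta'$.

In that case, a cell that moves to $K$ has $\hat f(q)\ge\theta$. A cell that stays in $U$ has $\hat f(q)<\theta+2\varepsilon$, which is statement 1 for the next round. In the last round, $\theta+2\varepsilon=\lambda-2\gamma_s$. Summing the failure probabilities over at most $\kappa$ calls proves the lemma. $\square$

Let $\mathcal E$ be the event that the conclusions of Lemmas 4 and 5 hold. It has probability at least $1-\delta$.

**Lemma 6.** *On $\mathcal E$, the following statements hold for every scale $s\in[r,s_0]$.*

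1. *Every $q\in\mathcal Q_s$ whose closure meets $L$ belongs to $K_s$.*
2. *Every $q\in K_s$ contains a sample point. It also contains a point $x$ with $d(x,L)\le as$, and so $q\subseteq B(L,2as)$.*

*Proof.* Suppose that the closure of $q$ meets $L$. Then $q\in A_s$, because either $s=s_0$ or, by induction, the parent of $q$ belongs to $K_{2s}$. Lemma 3 gives $\bar f(q)\ge\lambda-\gamma_s$. We now apply Lemma 4. If $\bar f(q)\le\lambda$, then $\hat f(q)\ge\lambda-2\gamma_s$. If $\bar f(q)>\lambda$, then $\hat f(q)\ge(1-\gamma_s/\lambda)\bar f(q)\ge\lambda-\gamma_s$. In both cases $q\in K_s$ by Lemma 5.

Now let $q\in K_s$. Then $\hat f(q)\ge\lambda-4\gamma_s>0$, so $q$ contains a sample point. By Lemma 4, $\bar f(q)\ge\lambda-5\gamma_s$. Hence some $x\in q$ has $f(x)\ge\lambda-5\gamma_s\ge\lambda-\lambda_c$. Either $x\in L$, or Assumption 2 gives $C_1d(x,L)^\beta\le5\gamma_s$. Thus $d(x,L)\le as$. Finally, the diameter of $q$ is $\sqrt D\,s\le as$. $\square$

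### Connected Components

The next lemma is the standard argument for $D+1$ shifted grids (see Chan 1998).

**Lemma 7.** *Let $q,q'\in K_r$. If $\|z_q-z_{q'}\|_\infty<\ell r$, then $h_j(q)=h_j(q')$ for some $j$. If $h_j(q)=h_j(q')$ for some $j$, then $d(z_q,z_{q'})\le\sqrt D(D+1)\ell r$.*

*Proof.* In each coordinate, $h_j$ changes value exactly at the points $k\ell r$ with $k\equiv-j\pmod{D+1}$. An interval shorter than $\ell r$ contains at most one multiple of $\ell r$. So each of the $D$ coordinates separates the two centers for at most one of the $D+1$ values of $j$. The second statement holds because a bucket is a cube of side $(D+1)\ell r$. $\square$

**Theorem 8.** *Suppose that Assumptions 1–3 hold and that $r$ is admissible. On $\mathcal E$, there is a bijection $C\mapsto\hat C$ from the connected components of $L$ to the clusters returned by Algorithm 2 such that*
$$C\subseteq\hat C,\qquad d_{Haus}(C,\hat C)\le2ar,\qquad d_{Haus}(C,X\cap\hat C)\le2ar .$$

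*Proof.* By Lemma 6, each $q\in K_r$ has a point within $ar$ of some component $C$, and then $q\subseteq B(C,2ar)$. By (1), this component is unique. We say that $q$ is *assigned* to $C$, and we let $\hat C$ be the union of the cells assigned to $C$.

Since $f$ vanishes on the boundary of the unit cube, $L\subset(0,1)^D$. So every point of $C$ lies in a cell. By Lemma 6, that cell is assigned to $C$ and contains a sample point. Its diameter is at most $ar$. This proves the three displayed statements. It remains to show that the sets $\hat C$ are the returned clusters.

Suppose that two cells are adjacent in $G$. By Lemma 7, the components to which they are assigned are at distance at most $4ar+\sqrt D(D+1)\ell r<\sigma$. These components are therefore equal.

Conversely, fix $C$ and consider the cells whose closures meet $C$. Their closures are finitely many closed sets that cover the connected set $C$. Hence any two of these cells are joined by a chain of such cells in which consecutive closures intersect. Consecutive centers are at $\ell_\infty$-distance at most $r$, so by Lemma 7 all these cells are connected in $G$.

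Any other cell $q$ assigned to $C$ has a point within $ar$ of some $y\in C$. If $q'$ is the cell containing $y$, then $\|z_q-z_{q'}\|_\infty\le(a+1)r<\ell r$. So $q$ is connected to $q'$ in $G$. $\square$

In particular, the algorithm returns no false clusters.

### Running Time

**Definition 9.** For $q\in\mathcal Q_s$, the *gap* of $q$ is $g(q)=s^\beta+\min\{1,(\bar f(q)-\lambda)_+\}$. Let
$$\mathcal N_r=\{q\in\mathcal Q_r:d(q,L)\le2\sqrt D\,r\},\qquad H_f(r)=\Big(r^{-D}\sum_{q\in\mathcal N_r}g(q)^{-2}\Big)^{1/2}.$$

**Lemma 10.** *On $\mathcal E$, the time spent by Algorithm 1 at scale $s$ is $\tilde O\big((s^{-D}\sum_{q\in A_s}g(q)^{-2})^{1/2}\big)$.*

*Proof.* Consider the round with parameter $\varepsilon$, and let $q\in U$. If $\bar f(q)>\lambda$, then Lemmas 4 and 5 give
$$(1-\gamma_s/\lambda)\bar f(q)\le\hat f(q)\le\lambda-4\gamma_s+4\varepsilon .$$
Hence $(1-\gamma_s/\lambda)(\bar f(q)-\lambda)\le4\varepsilon$, and so $\bar f(q)-\lambda\le5\varepsilon$. We also have $s^\beta=O(\gamma_s)=O(\varepsilon)$ and $g(q)\le2$. Thus every $q\in U$ satisfies $g(q)=O(\min\{\varepsilon,1\})$.

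By Lemma 2, the round takes time
$$\tilde O\left(|U|+\frac{\sqrt{|U|(\lambda+4\varepsilon)}}{\varepsilon s^{D/2}}+\frac1{\sqrt\varepsilon\,s^{D/2}}\right).$$
Since $1\le|U|\le s^{-D}$, each of the three terms is
$$O\left(\frac{\sqrt{|U|}\,s^{-D/2}}{\min\{\varepsilon,1\}}\right)=O\Big(\Big(s^{-D}\sum_{q\in U}g(q)^{-2}\Big)^{1/2}\Big).$$
There are $O(\log n)$ rounds, and $U\subseteq A_s$ in each of them. $\square$

We now compare every scale with the finest one. The comparison needs no smoothness of $f$ inside $L$.

**Lemma 11.**

1. *If $x\in[0,1)^D$ and $d(x,L)>2\sqrt D\,r$, then some $q^*\in\mathcal N_r$ has $g(q^*)=r^\beta$ and $d(x,q^*)\le d(x,L)$.*
2. *On $\mathcal E$, every scale $s\in[r,s_0]$ satisfies $\sum_{q\in A_s}g(q)^{-2}=O\big(\sum_{q\in\mathcal N_r}g(q)^{-2}\big)$.*

*Proof.* The segment from $x$ to a nearest point of $L$ lies in $[0,1)^D$ and contains a point $y$ with $d(y,L)=2\sqrt D\,r$. Let $q^*\in\mathcal Q_r$ be the cell containing $y$. It belongs to $\mathcal N_r$. Its diameter is $\sqrt D\,r$, so it is disjoint from $L$, and hence $g(q^*)=r^\beta$. This proves statement 1.

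For statement 2, put $b=\max\{4a,\sqrt D/s_0\}$. Every $q\in A_s$ lies in $B(L,bs)$. This is clear for $s=s_0$, and otherwise it follows from Lemma 6 applied to the parent of $q$.

Given $q\in A_s$, choose by averaging a cell $q'\in\mathcal Q_r$ with $q'\subseteq q$ and $\bar f(q')\le\bar f(q)$. Then $g(q')\le g(q)$. If $q'\in\mathcal N_r$, charge $q$ to $q'$. Otherwise apply statement 1 to a point of $q'$, and charge $q$ to the resulting cell $q^*$, which has $g(q^*)=r^\beta\le g(q)$.

In both cases, $q$ is charged to a cell of $\mathcal N_r$ that is within distance $bs$ of $q$ and has no larger gap. Only $O(1)$ cells of side $s$ are within distance $bs$ of a given cell of side $r\le s$. So each cell of $\mathcal N_r$ is charged $O(1)$ times. $\square$

**Theorem 12.** *Suppose that Assumptions 1–3 hold and that $r$ is admissible. With probability at least $1-\delta$, Algorithm 2 satisfies the conclusion of Theorem 8 and runs in quantum RAM time $\tilde O(H_f(r))$. Moreover,*
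$$r^{-(\beta+D/2)}\le H_f(r)\le r^{-(\beta+D)} .$$
*In particular, for $r=r_n$, every cluster is estimated with Hausdorff error $O\big((\log(n/\delta)/n)^{1/(2\beta+D)}\big)$ in total time $\tilde O\big(n^{(\beta+D)/(2\beta+D)}\big)$.*

*Proof.* Work on $\mathcal E$. By Lemmas 10 and 11, and because $s^{-D}\le r^{-D}$, each of the $O(\log n)$ scales takes time $\tilde O(H_f(r))$.

Listing $A_s$ takes time $\tilde O(|A_s|)$. Building $G$ by sorting, and finding its components, takes time $\tilde O(|A_r|)$. Since $|A_s|\le s^{-D}$ and $g\le2$,
$$|A_s|^2\le4s^{-D}\sum_{q\in A_s}g(q)^{-2}=O\big(H_f(r)^2\big).$$
So these steps are also within the bound.

The upper bound on $H_f(r)$ follows from $|\mathcal N_r|\le r^{-D}$ and $g\ge r^\beta$. For the lower bound, note that $f(0)=0$. Lemma 3 and (1) then give $d(0,L)\ge r_0>2\sqrt D\,r$, so by Lemma 11 some cell of $\mathcal N_r$ has gap $r^\beta$. The last statement follows from (3). $\square$

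**Corollary 13.** *Suppose that Assumptions 1–3 hold. As $r\to0$, with constants that may depend on $f$:*

1. *If $f=\lambda$ on a nonempty open set, then $H_f(r)=\Theta(r^{-\beta-D})$.*
2. *If $\beta=1$, $f$ is $C^1$, and $\nabla f\neq0$ on $\{f=\lambda\}$, then $H_f(r)=\Theta(r^{-D-1/2})$.*
3. *If $\max f=\lambda$ and $L$ meets $\Theta(r^{-p})$ cells of $\mathcal Q_r$, then $H_f(r)=\Theta(r^{-\beta-(D+p)/2})$. This includes every finite $L$, with $p=0$.*

*Taking $r=r_n$ gives the running times in the table of the introduction.*

*Proof.* In case 1, $\Omega(r^{-D})$ cells of $\mathcal N_r$ have gap $r^\beta$. In case 3, all gaps equal $r^\beta$ and $|\mathcal N_r|=\Theta(r^{-p})$. If $L$ is finite, then continuity forces $\max f=\lambda$.

In case 2, $f$ is Lipschitz and $\{f=\lambda\}$ is a nonempty compact $C^1$ hypersurface. It meets $\Omega(r^{1-D})$ cells, each with gap $O(r)$. Hence $\sum_{q\in\mathcal N_r}g(q)^{-2}=\Omega(r^{-D-1})$.

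For the reverse bound, let $r\le u<1$. If $q\in\mathcal N_r$ and $g(q)\le u$, then $|f-\lambda|=O(u)$ throughout $q$. By the gradient condition, the part of the unit cube where this holds has volume $O(u)$. So $O(ur^{-D})$ cells of $\mathcal N_r$ have gap at most $u$. The same count is trivial for $u\ge1$. Summing $O(ur^{-D})\,u^{-2}$ over $u=r,2r,\dots,2$ gives $O(r^{-D-1})$. $\square$

**Remarks.** The constant in Lemma 11 grows at least exponentially with $D$, but the worst-case bound does not need that lemma. Every call to Lemma 2 has $m\le r^{-D}$, $\mu\le1$ and $\Delta\ge C_2r^{\beta+D}$. So the running time is also at most $\mathrm{poly}(D,\log(n/\delta))\,r^{-(\beta+D)}$.

If Lemma 2 is replaced by an exact scan of $X$, Algorithm 2 becomes classical. This recovers the $\tilde O(n)$ running time of Esfandiari, Mirrokni, and Zhong (2021).

## Lower Bounds

In this section, hidden constants and the meaning of "sufficiently small" may also depend on the fixed density $f$. The sample size $n$ is arbitrary.

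### Testing One Density Against Many

**Lemma 14.** *Let $f_0$ be a density. For $j$ in a finite nonempty set, let $f_j=f_0-u_j+v_j$, where $0\le u_j\le f_0$, $v_j\ge0$ and $\int u_j=\int v_j>0$. Suppose that the sets $\{u_j>0\}$ are pairwise disjoint, and that there are numbers $\alpha_j,\omega>0$ with*
$$u_j\le\alpha_jf_0,\qquad v_j\le\omega\alpha_jf_j .$$
*Suppose that a $T$-query quantum algorithm accepts a sample from $f_0$ with probability at least $1/2$, and accepts a sample from each $f_j$ with probability at most $1/3$. Then*
$$T\ge\frac1{144}\Big(\frac1\omega\sum_j\alpha_j^{-2}\Big)^{1/2}.$$

*Proof.* Put $S=\sum_j\alpha_j^{-2}$. Draw an index $j$ with probability $\alpha_j^{-2}/S$. Independently, draw a sample $X$ from $f_0$.

Now *mark* each $i\in[n]$ independently with probability $u_j(x_i)/f_0(x_i)$. If $i$ is marked, draw a fresh point $y_i$ from the density $v_j/\int v_j$. Otherwise put $y_i=x_i$. Given $j$, the triples consisting of $x_i$, $y_i$ and the mark are i.i.d., and $Y=(y_1,\dots,y_n)$ is a sample from $f_j$. Therefore

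$$\Pr[i\text{ marked}\mid j,X]\le\alpha_j\mathbf 1[u_j(x_i)>0],\qquad \Pr[i\text{ marked}\mid j,Y]=\frac{v_j(y_i)}{f_j(y_i)}\le\omega\alpha_j. \tag{4}$$

Defer all measurements to the end. Let $\psi^t_X$ be the state on input $X$ just before query $t+1$, or the final state if $t=T$. Put $W_t=\mathbb E\,\mathrm{Re}\langle\psi_X^t,\psi_Y^t\rangle$. Then $W_0=1$.

The acceptance probabilities on $X$ and $Y$ differ by at most $\|\psi_X^T-\psi_Y^T\|$, and their expectations differ by at least $1/6$. Hence
$$2(1-W_T)=\mathbb E\|\psi_X^T-\psi_Y^T\|^2\ge1/36 . \tag{5}$$

Fix $t<T$. Let $b_i(X)$ be the norm of the part of $\psi_X^t$ that queries position $i$, so that $\sum_ib_i(X)^2\le1$. The oracles for $X$ and $Y$ agree at unmarked positions, and input-independent operations preserve inner products. With Cauchy–Schwarz, this gives

$$
|W_{t+1}-W_t|\le2\,\mathbb E\sum_{i\text{ marked}}b_i(X)b_i(Y)
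\le2\Big(\mathbb E\sum_{i\text{ marked}}\alpha_jb_i(X)^2\Big)^{1/2}\Big(\mathbb E\sum_{i\text{ marked}}\frac{b_i(Y)^2}{\alpha_j}\Big)^{1/2}.
$$

By (4), the second expectation on the right is at most $\omega$. For the first we use (4), the independence of $j$ and $X$, and the disjointness of the sets $\{u_j>0\}$. It is at most
$$\mathbb E_X\sum_ib_i(X)^2\sum_j\frac{\alpha_j^{-2}}S\,\alpha_j^2\,\mathbf 1[u_j(x_i)>0]\le\frac1S .$$
So $1-W_T\le2T\sqrt{\omega/S}$. Together with (5), this proves the lemma. $\square$

### Hard Densities Near a Given Density

Lemma 14 is strongest when each alternative removes mass from a small set and spreads it over a large one. A thin level set may leave no room to remove mass without splitting a cluster. We therefore thicken $L$ before making holes in it. Let $\mathcal F'=\mathcal F(2^\beta C_2,\sigma/2)$.

**Lemma 15.** *Let $D\ge2$ and $f\in\mathcal F(C_2,\sigma)$, and let $r$ be a sufficiently small scale. There are densities $f_0\in\mathcal F'$ and $f_q=f_0-u_q+v_q\in\mathcal F'$, for $q\in\mathcal N_r$, with the following properties.*

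1. *The $\lambda$-level set of $f_0$ is $L_0=B(L,3\sqrt D\,r)$. The averages of $f_0$ and $f$ differ by $O(r^\beta)$ on every cell of $\mathcal Q_r$.*
2. *The $\lambda$-level set of $f_q$ is at Hausdorff distance at least $r/8$ from $L_0$.*
3. *These densities satisfy the conditions of Lemma 14 with $\alpha_q=\Theta(g(q))$ and $\omega=O(r^D)$.*

*Proof.* Put $R=3\sqrt D\,r$, and assume that $2R<\min\{r_0,\sigma/2\}$. The components of $L_0$ are the sets $B(C,R)$, where $C$ is a component of $L$. They are at distance at least $\sigma/2$ from each other. Every cell of $\mathcal N_r$ lies in $L_0$. Write $t(x)=d(x,L_0)=(d(x,L)-R)_+$.

*Step 1: thickening.* Define
$$F(x)=\begin{cases}\max\{f(x),\ \lambda-2^\beta C_2t(x)^\beta\}&\text{if }d(x,L)\le2R,\\ f(x)&\text{otherwise.}\end{cases}$$
When $d(x,L)=2R$, the second entry of the maximum equals $\lambda-C_2d(x,L)^\beta$, which is at most $f(x)$ by Lemma 3. So $F$ is continuous. Lemma 3 also gives $0\le F-f\le C_2(2R)^\beta$, and it shows that $F$ differs from $f$ only where $f>0$. The $\lambda$-level set of $F$ is $L_0$.

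We check Assumption 2 for $F$, with constants $C_1$ and $2^\beta C_2$. Let $x\notin L_0$ satisfy $F(x)\ge\lambda-\lambda_c$.

- If $d(x,L)\le2R$, then $\lambda-F(x)=\min\{\lambda-f(x),\,2^\beta C_2t(x)^\beta\}$. By Lemma 3 and Assumption 2 for $f$, both entries are at least $C_1t(x)^\beta$. The second entry gives the upper bound.
- If $d(x,L)>2R$, then $F(x)=f(x)$ and $t(x)\le d(x,L)\le2t(x)$. Both bounds follow from Assumption 2 for $f$.

*Step 2: flattening.* For $q\in\mathcal N_r$, choose a continuous function $\varphi_q$ with values in $[0,1]$ that equals $1$ on $B(z_q,r/4)$ and vanishes outside $B(z_q,r/3)$. Put
$$c_q=\frac{\int\varphi_q\,(F-\lambda)}{\int\varphi_q}.$$
We have $F\ge\lambda$ on $q$ and $\int\varphi_q=\Omega(r^D)$. Since $f$ is bounded, it follows that
$$0\le c_q=O\big((\bar f(q)-\lambda)_++r^\beta\big)=O(g(q)).$$

On each $q\in\mathcal N_r$, replace $F$ by $(1-\varphi_q)F+\varphi_q(\lambda+c_q)$. Call the result $F'$. This step preserves continuity, the mass of every cell, the level set $L_0$, and all values outside $L_0$. Moreover, $F'=\lambda+c_q$ on $B(z_q,r/4)$.

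*Step 3: normalizing.* Put
$$h=\tfrac12\min\{f,(\lambda-\lambda_c-f)_+\},\qquad\eta=\int h .$$
The function $h$ is continuous. Since $f$ takes every value in $(0,\lambda)$, we have $\eta>0$. By Lemma 3, the set $\{h>0\}$ is disjoint from $B(L,2R)$, so $F'=f$ there. On this set,
$$h\le f+\xi h<\lambda-\lambda_c\qquad\text{for all }\xi\in[-1,1]. \tag{6}$$
Adding $\xi h$ therefore preserves nonnegativity, the support, the level set and Assumption 2.

Let $\tau=(\int F'-1)/\eta$. Then $0\le\tau=O(r^\beta)$, so $\tau\le1$ for small $r$. The function $f_0=F'-\tau h$ is a density in $\mathcal F'$, and it has property 1.

*Step 4: making a hole.* Put $\rho=r/8$, and fix $q\in\mathcal N_r$. Let $u_q$ vanish outside $B(z_q,2\rho)$, and define it inside that ball by
$$f_0(x)-u_q(x)=\begin{cases}\lambda-C_1\big(\rho-d(x,z_q)\big)^\beta&\text{if }d(x,z_q)\le\rho,\\ \lambda+c_q\big(d(x,z_q)-\rho\big)/\rho&\text{if }\rho\le d(x,z_q)\le2\rho.\end{cases}$$
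Then $u_q$ is continuous and $0\le u_q\le c_q+C_1\rho^\beta=O(g(q))$. For small $r$ we also have $u_q\le f_0$.

Let $m_q=\int u_q$, so that $0<m_q=O(r^Dg(q))$. Put $v_q=(m_q/\eta)h$ and $f_q=f_0-u_q+v_q$. For small $r$ we have $m_q/\eta\le1$, so (6) applies with $\xi=m_q/\eta-\tau$. Thus $f_q$ is a continuous density that vanishes outside the unit cube. Its level set $L_q$ is $L_0$ with the open ball of radius $\rho$ around $z_q$ removed. Since $z_q\in L_0$ and $d(z_q,L_q)=\rho$, property 2 holds.

Inside the removed ball, $\lambda-f_q(x)=C_1d(x,L_q)^\beta$. The closed ball lies in the interior of $L_0$, so $d(x,L_q)=d(x,L_0)$ for $x\notin L_0$. Hence $f_q$ satisfies Assumption 2 with the constants of $\mathcal F'$.

Removing the ball does not split its component. Indeed, suppose that the remainder were a union of two disjoint nonempty closed sets. The boundary sphere is connected because $D\ge2$, so it would lie in one of them. Adding the ball to that set would disconnect the original component. Therefore $f_q\in\mathcal F'$.

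It remains to check property 3. The functions $u_q$ are supported in distinct cells, on which $f_0\ge\lambda$. So $u_q\le\alpha_qf_0$, where $\alpha_q$ is a constant multiple of $g(q)$. By (6), $v_q\le(m_q/\eta)f_q\le\omega\alpha_qf_q$ for some $\omega=O(r^D)$. $\square$

### Local Optimality

**Theorem 16.** *Let $D\ge2$ and $f\in\mathcal F(C_2,\sigma)$. There is $c>0$ such that the following holds for every sufficiently small scale $r$ and every $n$. Let $f_0$ be the density from Lemma 15. Suppose that, for every density in $\mathcal F'$, an algorithm returns with probability at least $2/3$ a set at Hausdorff distance less than $r/16$ from the $\lambda$-level set. Then on a sample from $f_0$, with probability greater than $1/6$, the algorithm makes more than*

1. *$c\,H_f(r)$ queries, if it is quantum;*
2. *$c\,r^{-(2\beta+D)}$ queries, if it is classical.*

*Proof.* Suppose that under $f_0$ the algorithm makes more than $T$ queries with probability at most $1/6$. Define a test that runs the algorithm and rejects if it is about to exceed $T$ queries. Otherwise the test accepts exactly when the output is at Hausdorff distance less than $r/16$ from $L_0$.

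Under $f_0$, the test accepts with probability at least $2/3-1/6=1/2$. Under $f_q$, acceptance means that the algorithm has failed, by property 2 of Lemma 15 and the triangle inequality. So the test accepts with probability at most $1/3$. Lemma 14 and property 3 now give
$$T=\Omega\Big(\Big(r^{-D}\sum_{q\in\mathcal N_r}g(q)^{-2}\Big)^{1/2}\Big)=\Omega(H_f(r)).$$

The classical bound is the usual two-point argument. As in the proof of Theorem 12, some $q\in\mathcal N_r$ has $g(q)=r^\beta$. The functions $u_q$ and $v_q$ have disjoint supports, and $h\le f_0$ by (6). Hence
$$\mathrm{KL}(f_q\,\|\,f_0)\le\int\frac{(f_q-f_0)^2}{f_0}\le\frac1\lambda\int u_q^2+\frac{m_q^2}{\eta}=O(r^{2\beta+D}).$$
Each new position read by a classical algorithm holds a fresh independent draw. So the test can be simulated from at most $T$ i.i.d. points. Pinsker's inequality gives $1/6\le\sqrt{T\cdot\mathrm{KL}(f_q\|f_0)/2}$, and so $T=\Omega(r^{-(2\beta+D)})$. $\square$

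The union of accurate clusters is an accurate estimate of the level set. Theorem 16 therefore also applies to algorithms that estimate the clusters.

**Corollary 17.** *Let $D\ge2$, and let $f\in\mathcal F(C_2,\sigma)$ satisfy $H_f(r)=\Theta(r^{-e})$. Suppose that an algorithm has error $\tilde O(n^{-1/(2\beta+D)})$ with probability at least $2/3$ on every density in $\mathcal F'$. Then on the densities $f_0$ near $f$, it needs $\tilde\Omega(n^{e/(2\beta+D)})$ queries if it is quantum, and $\tilde\Omega(n)$ queries if it is classical. In particular, for every $\beta>0$ and $D\ge2$, the exponent $(\beta+D)/(2\beta+D)$ in Theorem 12 cannot be lowered.*

*Proof.* Apply Theorem 16 with $r$ equal to the least scale that exceeds $16$ times the error bound.

For the last statement, let $P=[1/4,3/4]^D$ and $f(x)=\lambda\big(1-(4d(x,P))^\beta\big)_+$, with $\lambda$ chosen so that $\int f=1$. This density satisfies Assumptions 1–3 with $C_1=C_2=4^\beta\lambda$ and $\lambda_c=\lambda/2$. By Corollary 13, it has $e=\beta+D$. $\square$

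## Conclusion

For $\beta$-regular densities with separated clusters, the near-optimal Hausdorff rate can be attained in sublinear quantum RAM time. For $D\ge2$, the optimal worst-case exponent is $(\beta+D)/(2\beta+D)$, while the classical exponent is $1$.

The lower bound $\Omega(H_f(r))$ is local. It holds at a density close to $f$, for a class with relaxed constants, and for an error smaller by a constant factor than the one our algorithm guarantees at scale $r$. We do not know whether it always holds at $f$ itself.
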